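\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\fpi}{\boldsymbol{\pi}}
\newcommand{\fr}{\boldsymbol{\rho}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\theta}{\vartheta}

\begin{document}
\title{Symmetry and identification in the dynamic stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for nonparametric identification in the dynamic stochastic block model. Suppose that the edge distributions are constant in time, that no two of the $Q$ groups have the same connectivity, and that the transition matrix is ergodic and of full rank. Then the parameter is identified up to global label swapping if and only if no nontrivial permutation of the groups leaves it unchanged. This answers the question of \citet{BH} on the affiliation model. For a large network, $\lceil 3Q/2\rceil$ snapshots suffice, while $Q$ snapshots may not. For a long series of snapshots, $4Q$ nodes suffice, and a number linear in $Q$ may be necessary. Under an explicit further condition, three nodes suffice for every $Q$. For large networks we also obtain an exact condition when the edge distributions vary in time.
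\end{abstract}

{\sl Key words: affiliation model, dynamic network, hidden Markov model, label swapping, stochastic block model}

\section{Introduction}

Stochastic block models (SBMs) explain the edges of a network by unobserved group memberships of its nodes. Identification of static SBMs has been studied by \citet{AMR09,AMR11}, \citet{CDP} and \citet{Joch}. By results of \citet{LSos} and \citet{GKP}, a static binary SBM on sufficiently many nodes is identified whenever no two groups have the same connectivity.

For networks that are observed repeatedly, \citet{Yang} and \citet{MM} let the memberships follow independent Markov chains. This creates a new difficulty, since each snapshot determines the groups only up to a permutation of its own. \citet{MM} resolve it by requiring within-group parameters that are distinct and constant in time. \citet{BH} prove nonparametric point identification under rank conditions, again assuming that each group can be recognized in a single snapshot. Such assumptions exclude the affiliation model with groups of equal size, a standard benchmark for dynamic community detection \citep{Ghas}. An example in \citet{MM} shows that identification can fail in the affiliation model, and \citet{BH} ask whether mild further assumptions restore it.

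The general theory of hidden Markov models does not answer this question. The results of \citet{GCR} and \citet{AHL} need at least distinct state-dependent distributions. In the affiliation model, permuting the groups never changes the conditional distribution of a snapshot, however many nodes there are.

In this paper we show that the groups need not be recognizable in single snapshots, and that the obstruction to identification is symmetry of the parameter as a whole. The model is described in Section \ref{sec:model} and the results are stated in Section \ref{sec:id}. Theorem \ref{th:count} counts the parameters that share a given distribution on a large network. If the transition matrix has distinct rows and there are at least $\lceil 3Q/2\rceil$ snapshots, their number is always $Q!$, and the criterion follows. Theorem \ref{th:vary} covers edge distributions that vary in time. Theorem \ref{th:nodes} shows that for an ergodic transition matrix of full rank, a long series on $4Q$ nodes identifies as much as an infinite network does. Theorem \ref{th:three} gives conditions under which three nodes are enough. By Theorem \ref{th:lower}, both linear bounds are of the optimal order. Section \ref{sec:ex} contains examples, Section \ref{sec:concl} lists what remains open, and the proofs are in Section \ref{sec:proofs}.

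We write $M'$ for the transpose of $M$, $\otimes$ for the Kronecker product, $e_q$ for a unit vector and $\one$ for a column of ones. A permutation $\sigma$ in the symmetric group $\fS_Q$ is identified with the matrix given by $\sigma e_q=e_{\sigma(q)}$, so that $(\sigma^{-1}M\tau)_{ql}=M_{\sigma(q)\tau(l)}$.

\section{The dynamic stochastic block model}\label{sec:model}

Fix $Q\geq2$ and a measurable space $\mathcal X$ of edge states. Each node $i\in\{1,\ldots,n\}$ carries a latent Markov chain $Z_i=(Z_i^t)_{1\leq t\leq T}$ on $\{1,\ldots,Q\}$. The chains are independent, with transition matrix $\fr$ and initial distribution $\fpi$, a row vector with $\fpi\fr=\fpi$. We put $J=\diag(\fpi)\fr$. Given the chains, the edge variables $X_{ij}^t$, $i<j$, $1\leq t\leq T$, are independent, and $X_{ij}^t$ has distribution $\mu^t_{ql}$ if $Z_i^t=q$ and $Z_j^t=l$. Here $\mu^t=(\mu^t_{ql})$ is an arbitrary symmetric array of probability measures on $\mathcal X$, so binary, finitely weighted and general edges are all covered. One observes the snapshots $\bX^t=(X^t_{ij})_{i<j}$.

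The model with parameters $\theta=(\fpi,\fr,\mu^1,\ldots,\mu^T)$ is denoted by $\cM(n,Q,T)$. A parameter is {\sl stable} if $\mu^t=\mu$ for all $t$, and the stable parameters form the submodel $\cM_0(n,Q,T)$. We call $\theta$ {\sl reduced} if all $\pi_q$ are positive and each array $\mu^t$ has pairwise distinct rows. In the {\sl affiliation model}, $\mu_{qq}^t=\mu^t_{\rm in}$ and $\mu^t_{ql}=\mu^t_{\rm out}$ for $q\neq l$, where $\mu^t_{\rm in}\neq\mu^t_{\rm out}$.

For $\sigma\in\fS_Q$ let $\mu^\sigma_{ql}=\mu_{\sigma(q)\sigma(l)}$. {\sl Global label swapping} turns $\theta$ into
$\theta^\sigma=\big(\fpi\sigma,\ \sigma^{-1}\fr\sigma,\ ((\mu^t)^\sigma)_t\big)$.
We put $\Aut(\theta)=\{\sigma:\theta^\sigma=\theta\}$ and call $\theta$ {\sl asymmetric} if this group is trivial.

Two parameters are {\sl equivalent} if they give the same distribution of $(\bX^1,\ldots,\bX^T)$. We say that $\theta$ is {\sl identified} in a model if every equivalent parameter in that model is of the form $\theta^\sigma$. Except in Theorem \ref{th:three}, the competing parameter need not be reduced, ergodic or of full rank.

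Finally, $\tilde\theta$ arises from $\theta$ by {\sl local label swapping} if there are $\sigma_1,\ldots,\sigma_T\in\fS_Q$ with
\begin{equation}\label{eq:local}
\tilde\fpi=\fpi\sigma_t,\quad \tilde\mu^t=(\mu^t)^{\sigma_t}\quad(t\leq T),\qquad
\tilde\fr=\sigma_t^{-1}\fr\,\sigma_{t+1}\quad(t<T).
\end{equation}
The two parameters are then equivalent for every $n$, as is seen by passing to the node states $\sigma_t^{-1}(Z_i^t)$.

\section{Identification}\label{sec:id}

\subsection{Large networks}

On a large network, local label swapping is the only ambiguity.

\begin{prop}\label{pr:local}
Let $\theta$ be reduced, $T\geq2$ and $n\geq17\,Q^6\,T$. Then every equivalent parameter in $\cM(n,Q,T)$ arises from $\theta$ by local label swapping.
\end{prop}

This adapts a standard technique for static models \citep{LSos,LSz}, and the bound on $n$ is not optimized. The real question is which local label swappings lead to a homogeneous chain again. For a subgroup $\Gamma$ of $\fS_Q$, consider the group
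\[
G_T(\Gamma)=\big\{(g_1,\ldots,g_T)\in\Gamma^T:\ g_t\fr=\fr\,g_{t+1}\text{ for all }t<T\big\}.
\]

\begin{theorem}\label{th:count}
Let $\theta$ be stable and reduced, $T\geq2$ and $n\geq17\,Q^6\,T$. Put $\Gamma=\{g:\fpi g=\fpi,\ \mu^g=\mu\}$.
\begin{itemize}
\item[a.] The number of parameters in $\cM_0(n,Q,T)$ that are equivalent to $\theta$ is
\begin{equation}\label{eq:count}
Q!\,\frac{|G_{T-1}(\Gamma)|}{|G_T(\Gamma)|}.
\end{equation}
Thus $\theta$ is identified in $\cM_0(n,Q,T)$ if and only if $|G_T(\Gamma)|=|G_{T-1}(\Gamma)|\cdot|\Aut(\theta)|$.
\item[b.] If $\fr$ has pairwise distinct rows and $T\geq\lceil3Q/2\rceil$, the number (\ref{eq:count}) equals $Q!$. Then $\theta$ is identified in $\cM_0(n,Q,T)$ if and only if it is asymmetric. If it is not asymmetric, it is not identified for any $n$ and $T$.
\end{itemize}
\end{theorem}

The idea of the {\sl proof of Theorem \ref{th:count}} is that a sequence $(\sigma_t)$ gives a stable parameter exactly when its increments $\sigma_{t+1}\sigma_t^{-1}$ form an element of $G_{T-1}(\Gamma)$. If the rows of $\fr$ are distinct, the groups $G_T(\Gamma)$ form a decreasing chain in $\fS_Q$, which must stop after linearly many steps. Of the $Q!$ parameters that remain, global label swapping accounts for $Q!/|\Aut(\theta)|$. A parametrization of this kind was used by \citet{Ham} and \citet{HT} to study cancellation in direct products of graphs and digraphs, and the counting is modelled on Lang's theorem \citep{Lang}.

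The same argument applies when the edge distributions may change freely.

\begin{theorem}\label{th:vary}
Let $\theta\in\cM(n,Q,T)$ be reduced, let $\fr$ have pairwise distinct rows, and let $T\geq\lceil3Q/2\rceil$ and $n\geq17\,Q^6\,T$. Put $\Gamma=\{g:\fpi g=\fpi\}$. Then $\theta$ is identified in $\cM(n,Q,T)$ if and only if
\begin{itemize}
\item[a.] the identity is the only element of $\Gamma$ that commutes with $\fr$, and
\item[b.] $(\mu^t)^{g_t}=\mu^t$ for all $t$ and all $(g_1,\ldots,g_T)\in G_T(\Gamma)$.
\end{itemize}
The pair $(\fpi,\fr)$ alone is identified up to label swapping if and only if a.\ holds.
\end{theorem}

\begin{remark}[{\sl Fewer time points}]\label{rem:few}
If $\Gamma$ is trivial, for instance because the $\pi_q$ are distinct, then all $\sigma_t$ in (\ref{eq:local}) coincide. So $T=2$ suffices, with no condition on $\fr$. If the chain is reversible, or if each diagonal entry of $\fr$ is the strict maximum of its row, then Theorems \ref{th:count}b and \ref{th:vary} hold for all $T\geq3$, see Section \ref{sec:pfcount}. \hfill$\diamond$
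\end{remark}

\begin{remark}[{\sl The assumptions of distinct rows}]
Let $\fr$ have positive entries, and suppose that rows $q\neq l$ of $\mu$ agree. The matrix $C=I+\varepsilon e_q(e_l-e_q)'$ fixes $\one$ and commutes with every diagonal matrix whose entries $q$ and $l$ agree. Hence the parameters $(\fpi C,C^{-1}\fr C,\mu)$ are equivalent for all small $\varepsilon$, and $\theta$ is not identified. For positive $\fr$, Theorem \ref{th:count}a therefore completes the classification of all identified stable parameters.

Distinct rows of $\fr$ are needed only for the simple form of the criterion. For independent snapshots, $\fr=\one\fpi$, we have $G_T(\Gamma)=\Gamma^T$ and $\Aut(\theta)=\Gamma$, so every reduced stable parameter is identified. \hfill$\diamond$
\end{remark}

\subsection{Small networks observed over a long time}

Now let $n$ be fixed. For a stable ergodic model, a single long series reveals the distribution of any number of consecutive snapshots, and the number of nodes is the limiting factor.

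\begin{theorem}\label{th:nodes}
Let $\theta$ be stable and reduced, with $\fr$ ergodic and of full rank. Let $n\geq4Q$ and $T\geq2Q^{4Q}$. Then exactly $Q!$ parameters in $\cM_0(n,Q,T)$ are equivalent to $\theta$, and all of them arise by local label swapping. In particular, $\theta$ is identified in $\cM_0(n,Q,T)$ if and only if it is asymmetric.
\end{theorem}

The {\sl proof of Theorem \ref{th:nodes}} rests on reusing nodes. Since the inverse of $\fr^{\otimes n}$ is a polynomial in $\fr^{\otimes n}$, the observed moments determine formal moments with negative time lags. We combine such moments so that one set of nodes forgets its past while the others keep their states. The nodes in that set can then serve as new, independent nodes any number of times.

Reuse is cheaper when within-group and between-group distributions differ. Call a stable parameter {\sl separated} if $\fr$ is ergodic and of full rank, and $\mu_{qq}\neq\mu_{kl}$ for all $q$ and all $k\neq l$. The {\sl signature} of group $q$ is
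\[
\varsigma_q=\Big(\pi_q,\ \mu_{qq},\ \sum_{l}\rho_{ql}^2\Big).
\]

\begin{theorem}\label{th:three}
Let $\theta$ and $\tilde\theta$ be separated parameters with $Q$ and $\tilde Q$ groups that are equivalent for $n=3$ and $T=Q^3+\tilde Q^3$. Then $Q=\tilde Q$, and the two lists of signatures agree up to order. If the signatures of $\theta$ are pairwise distinct, then $\tilde\theta=\theta^\sigma$ for some $\sigma\in\fS_Q$.
\end{theorem}

\begin{remark}[{\sl Comparison with the static case}]
Among stable affiliation models with ergodic $\fr$ of full rank, three nodes thus always identify $Q$ and $\fpi$. For a single snapshot, at least $Q$ nodes are needed to identify $\fpi$, even if $Q$ is known \citep[proposition 9]{AMR11}. The special case of Theorem \ref{th:three} in which all $\mu_{ql}$, $q\leq l$, are distinct can also be treated with the results of \citet{AHL}. \hfill$\diamond$
\end{remark}

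\begin{remark}[{\sl The rank of the transition matrix}]
Without a rank condition, a linear number of nodes cannot replace a large network. Let $a,b\geq2$ be coprime and $Q=a+b$. Take an affiliation model with uniform $\fpi$ on the disjoint union of $\mathbb Z_a$ and $\mathbb Z_b$. Let $Q\rho_{ql}=1+\frac12\cos(\phi+2\pi q/a+2\pi l/b)$ for $q\in\mathbb Z_a$, $l\in\mathbb Z_b$, and $Q\rho_{ql}=1$ otherwise. If transition $t$ is given its own phase $\phi_t$, every probability is a trigonometric polynomial of degree at most $n$ in $\phi_t$. Rotating $\mathbb Z_a$ at time $t$ and $\mathbb Z_b$ at time $t+1$ shows that it has period $2\pi/(ab)$. So for $n<ab$ all values of $\phi$ are equivalent, for every $T$. On a large network only finitely many are. \hfill$\diamond$
\end{remark}

\subsection{The affiliation model}

In the affiliation model every permutation fixes $\mu^t$, and a permutation that commutes with an ergodic $\fr$ also fixes $\fpi$. We obtain the following answer to the question of \citet{BH}.

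\begin{cor}\label{cor:aff}
Consider an affiliation parameter with $\fr$ ergodic and of full rank. If $\fr$ commutes with a permutation other than the identity, the parameter is not identified for any $n$ and $T$, even among affiliation parameters. Otherwise it is identified
\begin{itemize}
\item in $\cM(n,Q,T)$, if $T\geq\lceil3Q/2\rceil$ and $n\geq17\,Q^6\,T$,
\item in $\cM_0(n,Q,T)$, if it is stable, $n\geq4Q$ and $T\geq2Q^{4Q}$.
\end{itemize}
\end{cor}

The theorems of \citet{MM} and \citet{BH} use two or three time points. No bounded number is enough in general, and the same is true of the number of nodes.

\begin{theorem}\label{th:lower}
Fix $\mu_{\rm in}\neq\mu_{\rm out}$. There is an absolute constant $c_0>0$ such that the following hold for suitable asymmetric stable affiliation parameters with $\fr$ positive and of full rank.
\begin{itemize}
\item[a.] For every $Q\geq3$, there is one that is not identified in $\cM_0(n,Q,T)$ for $T\leq Q$, whatever $n$.
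\item[b.] For every sufficiently large $Q$, there is one that is not identified in $\cM_0(n,Q,T)$ for $n\leq c_0Q$, whatever $T$.
\end{itemize}
\end{theorem}

\section{Illustrations}\label{sec:ex}

\subsection{Scenario 1: A transition matrix with symmetries}

Let $\fpi$ be uniform and $\fr=\eta I+(1-\eta)\one\one'/Q$ with $0<\eta<1$. In the affiliation model, the $Q!$ equivalent parameters have the transition matrices $\fr\tau$, $\tau\in\fS_Q$. Up to global label swapping there is one for each partition of the integer $Q$.

For $Q=3$ and $\eta=0.4$ this matrix is used in the simulations of \citet{BH}, together with a stable array $\mu$ with distinct entries. By Theorem \ref{th:three}, three nodes identify such a parameter among the separated ones. It is not identified in the full model $\cM(n,Q,T)$, since the choice $\sigma_t=\tau^t$ in (\ref{eq:local}) gives the transition matrix $\fr\tau$. The assumption of stability in time in their Theorems 1 and 3 must therefore be imposed on the competing parameter as well as on the true one.

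\subsection{Scenario 2: A transition matrix without symmetries}

Consider the stable affiliation model with uniform $\fpi$ and
\[
\fr=\begin{pmatrix}0.7&0.1&0.2\\0.1&0.6&0.3\\0.2&0.3&0.5\end{pmatrix},\qquad\det\fr=0.13 .
\]
No single snapshot can tell the groups apart. Here $|G_1(\Gamma)|=6$ and $|G_2(\Gamma)|=|G_3(\Gamma)|=1$. By (\ref{eq:count}), two snapshots of a large network leave six essentially different parameters, and three snapshots identify $\theta$. The sums $\sum_l\rho_{ql}^2$ are $0.54$, $0.46$ and $0.38$, so Theorem \ref{th:three} applies as well.

\section{Concluding remarks}\label{sec:concl}

The constraints that have been used to align labels over time are sufficient for identification but not necessary. In the setting of Theorem \ref{th:count}b, the homogeneity of the Markov chain does the same job exactly when the parameter is asymmetric.

Some quantitative questions remain open. For $Q\geq3$, the worst-case number of snapshots lies between $Q+1$ and $\lceil3Q/2\rceil$, and we do not know its exact value. The constants in the bounds on the number of nodes are far apart. We also do not know whether $O(Q)$ nodes suffice when $T$ is only polynomial in $Q$. Finally, the proofs of Theorems \ref{th:nodes} and \ref{th:three} use limits of negative powers of $\fr$, and they give no rates of estimation.

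\section{Proofs}\label{sec:proofs}

When two parameters $\theta$ and $\tilde\theta$ are compared, a tilde marks the objects formed from $\tilde\theta$. We fix a bounded measurable $f:\mathcal X\to\mathbb R$ whose integral takes different values on different measures among the $\mu^t_{ql}$ and $\tilde\mu^t_{ql}$. Such an $f$ exists because a real vector space is not a finite union of proper subspaces. Put $W^t_{ql}=\int f\,d\mu^t_{ql}$. Entries of the matrices $W^t$ and $\tilde W^t$ then agree exactly when the corresponding measures do.

\subsection{Proof of Proposition \ref{pr:local}}

Let $\tilde\theta$ be equivalent to $\theta$. Discard its states with $\tilde\pi_q=0$, which are never visited. Let $i,j$ be nodes, possibly equal. Say that a pair $(u,\tilde u)$ of functions of $(Z_i,Z_j)$ has {\sl cost} $r$ if the following holds. Given $r$ auxiliary nodes, some bounded statistic of the edges that join them to each other and to $i,j$ has conditional expectation $u$ given $(Z_i,Z_j)$ under $\theta$, and $\tilde u$ under $\tilde\theta$. We name only $u$ when $\tilde u$ is given by the same formula.

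A linear combination has the largest cost of its terms. Costs add under products, by using disjoint sets of auxiliary nodes. By interpolation, if a pair of cost $r$ takes at most $v$ values in total, then any function of it has cost $vr$.

Fix $t$, and put $\Pi=\diag(\fpi)$, $V=\Pi^{1/2}W^t\Pi^{1/2}$ and $W_k=\Pi^{-1/2}V^k\Pi^{-1/2}$. Multiplying the values $f(X^t_e)$ along a path of length $k\geq3$ from $i$ to $j$, or a cycle if $i=j$, shows that $W_k(Z_i^t,Z_j^t)$ has cost $k-1$. Some linear combination of $x^3,\ldots,x^{2Q+2}$ equals $x$ at all eigenvalues of the symmetric matrices $V$ and $\tilde V$. Hence $W^t(Z_i^t,Z_j^t)$ has cost $2Q+1$. Next,
\[
d(q,l)=W_4(q,q)-2W_4(q,l)+W_4(l,l)=\|V^2\Pi^{-1/2}(e_q-e_l)\|^2
\]
has cost $3$ and vanishes exactly when rows $q$ and $l$ of $W^t$ agree. The expectation of $\prod_{i<j\leq Q}d(Z_i^t,Z_j^t)$ is positive under $\theta$, and hence its counterpart is positive under $\tilde\theta$. So $\tilde\theta$ has $Q$ states of positive probability and is reduced.

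It follows that the indicator of $\{Z_i^t=Z_j^t\}$ has cost $3Q^2$. With a further auxiliary node $k$,
\[
J(Z_i^t,Z_j^{t+1})=\mathbb P\big(Z_k^t=Z_i^t,\ Z_k^{t+1}=Z_j^{t+1}\,\big|\,Z_i,Z_j\big)
\]
has cost $6Q^2+1\leq7Q^2$.

Now take $QT$ distinct nodes $i(t,q)$, and let $\tau_t(q)$ be the state of $i(t,q)$ at time $t$. Under $\tilde\theta$, consider the event that for all $q,l$
\[
\tilde W^t\big(\tau_t(q),\tau_t(l)\big)=W^t_{ql}\quad(t\leq T),\qquad
\tilde J\big(\tau_t(q),\tau_{t+1}(l)\big)=J_{ql}\quad(t<T).
\]
Under $\theta$, consider the same event without tildes. Their probabilities are the expectations of one statistic on at most
\[
T\big(Q+Q^2\cdot2Q^2(2Q+1)+Q^2\cdot2Q^2\cdot7Q^2\big)\leq17\,Q^6\,T
\]
nodes, so they are equal. Under $\theta$ the probability is positive, since all $\tau_t$ may be the identity. Hence there exist maps $\tau_t$ that satisfy the displayed equations. They are injective because $W^t$ has distinct rows. Since the row and column sums of $J$ are the entries of $\fpi$, (\ref{eq:local}) holds with $\sigma_t=\tau_t^{-1}$. \qed

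\subsection{Proofs of Theorems \ref{th:count} and \ref{th:vary}, Remark \ref{rem:few} and Corollary \ref{cor:aff}}\label{sec:pfcount}

We use the theorem of \citet{CST}: a chain of subgroups of $\fS_Q$ has at most $\lceil3Q/2\rceil-b(Q)-1$ strict inclusions, where $b(Q)\geq1$ is the number of ones in the binary expansion of $Q$. We write $G_T=G_T(\Gamma)$.

\begin{proof}[{\sl Proof of Theorem \ref{th:count}}]
a. By Proposition \ref{pr:local} we must count the stable parameters of the form (\ref{eq:local}). A sequence $\sigma\in\fS_Q^T$ defines such a parameter if and only if $\fpi\sigma_t$, $\mu^{\sigma_t}$ and $\sigma_t^{-1}\fr\sigma_{t+1}$ do not depend on $t$. Stationarity is then automatic. Put $g_t=\sigma_{t+1}\sigma_t^{-1}$. The first two conditions say that $g_t\in\Gamma$. For the third,
\[
\sigma_t^{-1}\fr\,\sigma_{t+1}=\sigma_{t+1}^{-1}\fr\,\sigma_{t+2}\iff g_t\fr=\fr\,g_{t+1}.
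\]
As $\sigma_1$ is free, there are $Q!\,|G_{T-1}|$ such sequences. A sequence $\tau$ gives the same parameter as $\sigma$ if and only if $(\tau_t\sigma_t^{-1})_t\in G_T$. This proves (\ref{eq:count}). The criterion follows because there are $Q!/|\Aut(\theta)|$ parameters $\theta^\sigma$.

b. If the rows of $\fr$ are distinct, then $g_{t+1}$ determines $g_t$ in the equation $g_t\fr=\fr g_{t+1}$. So projection on the last coordinate maps $G_T$ isomorphically onto a subgroup $H_T$ of $\Gamma$. Dropping the first coordinate shows that $H_{T+1}\subseteq H_T$. Moreover,
\[
H_{T+1}=\{h\in\Gamma:\ g\fr=\fr h\text{ for some }g\in H_T\},
\]
so the sequence is constant once two consecutive terms agree. If $H_{T-1}\neq H_T$, then all $T-1$ inclusions in $H_1\supseteq\cdots\supseteq H_T$ are strict, and therefore $T<\lceil3Q/2\rceil$. Thus (\ref{eq:count}) equals $Q!$ for all $T\geq\lceil3Q/2\rceil$.

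If $\Aut(\theta)$ is nontrivial, then for arbitrarily large $T$ some local label swapping gives a stable parameter different from all $\theta^\sigma$. This parameter is equivalent to $\theta$ for every $n$ and for every smaller $T$.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:vary}}]
In $\cM(n,Q,T)$ the arrays $\tilde\mu^t$ put no restriction on $(\sigma_t)$. The preceding proof, with $\Gamma=\{g:\fpi g=\fpi\}$, shows that exactly $Q!$ pairs $(\tilde\fpi,\tilde\fr)$ occur among the equivalent parameters. So $(\fpi,\fr)$ is identified if and only if a.\ holds.

Assume a. After a global swap, an equivalent parameter has the pair $(\fpi,\fr)$. The equivalent parameters with this pair are exactly those with arrays $(\mu^t)^{g_t}$, where $(g_t)\in G_T$. By a., such a parameter can equal $\theta^\sigma$ only if $\sigma$ is the identity. So $\theta$ is identified if and only if b.\ holds.
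\end{proof}

\begin{proof}[{\sl Proof of the statement in Remark \ref{rem:few}}]
It suffices to show $H_2=H_3$. Let $(g,h)\in G_2$. Since $\Gamma$ fixes $\fpi$, this means $g^{-1}Jh=J$. For a reversible chain $J$ is symmetric, and transposing gives $(h,g)\in G_2$. If the strict row maxima of $\fr$ lie on the diagonal, then $\rho_{g(q)h(l)}=\rho_{ql}$ forces $g=h$. In both cases $(h,g,h)\in G_3$, so $h\in H_3$.
\end{proof}

The positive statements of Corollary \ref{cor:aff} follow from Theorems \ref{th:vary} and \ref{th:nodes}. For the negative one, the local label swapping found at the end of the proof of Theorem \ref{th:count} leaves every affiliation array unchanged. It therefore applies whether or not the arrays are stable.

\subsection{Proof of Theorem \ref{th:nodes}}

We first set up a calculus that is also used for Theorem \ref{th:three}. Let $\theta,\tilde\theta$ be stable parameters with $Q$ and $\tilde Q$ groups, equivalent on $n$ nodes for some $T\geq Q^n+\tilde Q^n$. Matrices are indexed by configurations $z\in\{1,\ldots,Q\}^n$. Put $R=\fr^{\otimes n}$ and $\langle A\rangle=\fpi^{\otimes n}A\one$. For a function $u$ of $z$, let $[u]$ be the diagonal matrix with entries $u(z)$. For a statement about $z$, the brackets refer to its indicator.

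For a bounded function $\varphi$ of one snapshot, let $D_\varphi=[u]$, where $u(z)$ is the conditional expectation of $\varphi$ given the configuration $z$. For a permutation $\gamma$ of the nodes, let $U_\gamma$ be the matrix that permutes the tensor factors accordingly. Let $\cA$ be the algebra of pairs of matrices generated by all $(D_\varphi R,\tilde D_\varphi\tilde R)$ and $(U_\gamma,\tilde U_\gamma)$. It has finite dimension, so it is closed under limits.

An expression is {\sl accessible} if its values under $\theta$ and $\tilde\theta$ form a pair in $\cA$. The {\sl pattern} of $z$ is the array $(\mu_{z_iz_j})_{i<j}$.

\begin{lemma}\label{le:alg}
a. We have $\langle A\rangle=\langle\tilde A\rangle$ for all $(A,\tilde A)\in\cA$.

b. If $\fr$ and $\tilde\fr$ are invertible, then $R^s$, $s\in\mathbb Z$, is accessible, and so is $[u]$ for every function $u$ of the pattern. If only $\fr$ is known to be invertible, these matrices are still first components of pairs in $\cA$.
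\end{lemma}

\begin{proof}
a. We have $U_\gamma D_\varphi R=D_\psi RU_\gamma$, where $\psi$ is $\varphi$ with the nodes permuted, and $U_\gamma\one=\one$. So it suffices to treat $A=D_{\varphi_1}R\cdots D_{\varphi_k}R$, for which $\langle A\rangle=\E\prod_{t\leq k}\varphi_t(\bX^t)$. For $k\leq T$ the claim is the assumption. For larger $k$ we use the classical dimension argument for functions of Markov chains \citep{Gil}. Let $L_k$ be the span of the vectors $(A\one,\tilde A\one)$ over all such products of length $k$. These spaces increase with $k$, and $L_k$ determines $L_{k+1}$. They are therefore constant for $k\geq Q^n+\tilde Q^n$, and the functional $(\fpi^{\otimes n},-\tilde\fpi^{\otimes n})$ vanishes on all of them.

b. The pair $(R,\tilde R)$ is a generator, and by the Cayley--Hamilton theorem its inverse is a polynomial in it. Hence every $D_\varphi$ is accessible, in particular $[W_{z_iz_j}]$. Interpolation gives all functions of the pattern. For the last claim, argue in the algebra of first components.
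\end{proof}

Put $A^{(s)}=R^sAR^{-s}$. If $A$ acts only on the tensor factors in a set $S$ of nodes, then so does $A^{(s)}$. Let $P_S$ act as $\one\fpi$ on each factor in $S$ and as the identity on the others. It replaces the nodes in $S$ by independent new ones. Note that $P_S$ commutes with $R$ and that $P_{S_1}P_{S_2}=P_{S_1\cup S_2}$. The main point of the proof is that $P_S$ is accessible.

Now let $\theta$ be as in Theorem \ref{th:nodes}, and let $\tilde\theta\in\cM_0(n,Q,T)$ be equivalent to it. We may assume $n=4Q$. Put $S=\{1,\ldots,2Q\}$.

\medskip
{\sl Step 1: Rank and edge distributions of $\tilde\theta$.} For $\kappa\in\fS_Q$ let
\[
z^\kappa=\big(\kappa(1),\ldots,\kappa(Q),\kappa(1),\ldots,\kappa(Q)\big).
\]
We claim the following.
\begin{itemize}
\item[$(*)$] Let $\nu$ be a symmetric $Q\times Q$ array of measures. If the $\nu$-pattern of $z\in\{1,\ldots,Q\}^{2Q}$ equals the $\mu$-pattern of $z^\kappa$, then $z=z^{\sigma\kappa}$ for some $\sigma\in\fS_Q$ with $\nu^\sigma=\mu$.
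\end{itemize}
Suppose that $z_i=z_j$ although $q=z_i^\kappa$ differs from $l=z_j^\kappa$. Every state $a$ occurs in $z^\kappa$ at a position $k\notin\{i,j\}$, so $\mu_{qa}=\nu_{z_iz_k}=\nu_{z_jz_k}=\mu_{la}$. This is impossible since $\theta$ is reduced. Thus the $Q$ sets $\{z_i,z_{Q+i}\}$ are disjoint, so they are singletons, and $(*)$ follows.

Let $F$ be the diagonal indicator of the event that the restriction of $z$ to $S$ is one of the $z^\kappa$. By $(*)$ with $\nu=\mu$, this is the event that the pattern on $S$ is the $\mu$-pattern of some $z^\kappa$. So $F$ is a function of the pattern.

Let $\Delta=\sum_\gamma\sgn(\gamma)U_\gamma$, summed over the permutations of the first $Q$ nodes. Then $F\Delta F=F$, since $FU_\gamma F=0$ unless $\gamma$ is the identity. On alternating tensors, $\tilde\fr^{\otimes Q}$ acts as multiplication by $\det\tilde\fr$. If $\tilde\fr$ were singular, we would therefore have $(R\Delta,0)\in\cA$. Multiply on the left and right by pairs with first components $FR^{-1}$ and $F$. This gives $(F,0)\in\cA$, which contradicts $\langle F\rangle>0$. Hence $\tilde\fr$ is invertible.

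By Lemma \ref{le:alg}, each pattern now has the same probability under both parameters. Then $(*)$ with $\nu=\tilde\mu$ shows that $\tilde\fpi$ is positive and that $\tilde\mu^\sigma=\mu$ for some $\sigma$. After a global swap we may assume $\tilde\mu=\mu$, and then $(F,F)\in\cA$.

\medskip
{\sl Step 2: $P_S$ is accessible.} Let $v$ be the indicator vector of $\{z^\kappa:\kappa\in\fS_Q\}$, and put $R_S=\fr^{\otimes2Q}$ and $w=\prod_q\pi_q$. Sum $U_\gamma F$ over the $Q!$ permutations $\gamma$ that move both halves of $S$ in the same way. The result is $V=vv'\otimes I$, which is therefore accessible. For $s\in\mathbb Z$ put
\[
c_s=v'R_S^{\,s}v=Q!\sum_{\kappa\in\fS_Q}\prod_q\big((\fr^s)_{q\kappa(q)}\big)^2 .
\]
This number is positive because $\det\fr^s\neq0$. We have $\langle VV^{(s)}\rangle=(Q!\,w)^2c_s$, and $c_s=\tilde c_s=Q!$ at $s=0$. Lemma \ref{le:alg} therefore gives $w=\tilde w$ and $c_s=\tilde c_s$ for all $s$.

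We deduce that $\tilde\fr$ is ergodic. All its states are recurrent, since $\tilde\fpi$ is positive and stationary. Let $C_1,\ldots,C_r$ be the cyclic subclasses of all its communicating classes, and let $d$ be a common multiple of the periods. As $s\to\infty$, the entry $(\tilde\fr^{ds})_{ql}$ tends to $\tilde\pi_l/\tilde\fpi(C_i)$ if $q,l\in C_i$, and it is zero if $q,l$ lie in different subclasses. Comparing the limits of $c_{ds}$ and $\tilde c_{ds}$ gives
\[
\frac{Q!}{|C_1|!\cdots|C_r|!}\prod_{i=1}^r\tilde\fpi(C_i)^{2|C_i|}=1 .
\]
For $r\geq2$ the left side is strictly smaller than a multinomial probability. Hence $r=1$.

Under both parameters we now have, as $s\to\infty$,
\[
c_{-2s}^{-1}\,V^{(s)}V^{(-s)}=\big(R_S^{\,s}\,vv'R_S^{\,s}\big)\otimes I\ \longrightarrow\ (Q!\,w)^2P_S .
\]
So $P_S$ is accessible. By permuting nodes and multiplying, the same holds for every set of at least $2Q$ nodes.

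\medskip
{\sl Step 3: Following the labels through time.} Split the nodes outside $S$ into two ordered blocks of size $Q$. Let $B_t$ be the first block for odd $t$ and the second for even $t$, and let $b_t(q)$ be the $q$-th node of $B_t$. Let $\Lambda=\{g:\mu^g=\mu\}$. For $g\in\Lambda$ and a state $a$ put
\[
K_{t,g}=\big[z_{b_t(q)}=g(q)\text{ for all }q\big]^{(t)},\qquad
Y_{t,a}=\big[\mu_{z_1z_{b_t(q)}}=\mu_{aq}\text{ for all }q\big]^{(t)} .
\]
The matrix $Y_{t,a}$ is accessible. Let $u$ indicate that $B_t$, followed by the first $Q$ nodes of $S$, has the pattern of $z^{\rm id}$. By $(*)$ we have $P_S[u]^{(t)}P_S=w\sum_{g\in\Lambda}K_{t,g}P_S$. Hence
\[
N_t=\sum_{g,h\in\Lambda}K_{t,g}K_{t+1,h}P_S
\]
is accessible. Its summands are idempotent, and the product of two different summands is zero.

Since $\mu^g=\mu$ has distinct rows, $K_{t,g}Y_{t,a}=K_{t,g}\,[z_1=g(a)]^{(t)}$. Also
\[
P_S\,[z_1=q]^{(t)}\,[z_1=l]^{(t+1)}\,P_S=J_{ql}\,P_S .
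\]
Matrices that act on disjoint sets of nodes commute, and so for all states $a,b$
\[
N_t\,Y_{t,a}\,Y_{t+1,b}\,P_S=\sum_{g,h\in\Lambda}(g^{-1}Jh)_{ab}\,K_{t,g}K_{t+1,h}P_S .
\]
It follows that
\[
M_t=\sum_{g,h\in\Lambda}p(g^{-1}Jh)\,K_{t,g}K_{t+1,h}P_S
\]
is accessible for every fixed polynomial $p$ in $Q^2$ variables. Choose $p$ equal to one at $J$ and equal to zero at all other matrices of the form $g^{-1}Jh$ or $g^{-1}\tilde Jh$.

Consider the product $M_1P_{S\cup B_1}\,M_2P_{S\cup B_2}\cdots M_{T-1}P_{S\cup B_{T-1}}$. On the block $B_t$, the factor $K_{t,h}$ from $M_{t-1}$ is directly followed by the factor $K_{t,g}$ from $M_t$, which forces $g=h$. The block is then replaced by new nodes. For each $t=1,\ldots,T$ it thus contributes $\prod_q\pi_{g(q)}=w$. Therefore
\[
\big\langle M_1P_{S\cup B_1}\cdots M_{T-1}P_{S\cup B_{T-1}}\big\rangle
=w^T\sum_{g_1,\ldots,g_T\in\Lambda}\ \prod_{t<T}p(g_t^{-1}Jg_{t+1}).
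\]
This is positive, since all $g_t$ may be the identity. By Lemma \ref{le:alg} it remains positive with $\tilde J$ in place of $J$. So there are $g_t\in\Lambda$ with $g_t^{-1}\tilde Jg_{t+1}=J$ for all $t<T$, and (\ref{eq:local}) holds with $\sigma_t=g_t^{-1}$.

A matrix of full rank has distinct rows. By the proof of Theorem \ref{th:count}, exactly $Q!$ stable parameters satisfy (\ref{eq:local}), and the theorem follows. \qed

\subsection{Proof of Theorem \ref{th:three}}

We use Lemma \ref{le:alg} with $n=3$. Both parameters have the same set of patterns. An entry $\nu$ of $\mu$ lies on the diagonal if and only if every pattern with $\mu_{z_1z_2}=\nu$ has $\mu_{z_1z_3}=\mu_{z_2z_3}$. Indeed, a diagonal entry forces $z_1=z_2$, while for $\nu=\mu_{ql}$ with $q\neq l$ the configuration $(q,l,q)$ violates the condition. So both parameters have the same set of diagonal entries, and $E_{ij}=[z_i=z_j]$ is accessible.

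Next we show that $P=P_{\{2,3\}}$ is accessible. Put $E=E_{23}$ and
\[
a_s=\langle EE^{(-s)}\rangle=\sum_{q,l}\pi_q^2\,\big((\fr^{-s})_{ql}\big)^2 .
\]
Then $a_s=\tilde a_s>0$. The matrices $a_s^{-1/2}\fr^{-s}$ and $a_s^{-1/2}\tilde\fr^{-s}$ lie on fixed ellipsoids, so along a common subsequence $s\to\infty$ they converge to nonzero matrices $L$ and $\tilde L$. Let $L_2$ act as $L\otimes L$ on the nodes $2$ and $3$. By ergodicity, along this subsequence
\[
a_s^{-1}E^{(s)}\to PEL_2,\qquad a_s^{-1}E^{(-s)}\to L_2EP,
\]
so both limits are accessible. Choose $k$ such that $\fr^k$ has positive entries. Then
\[
(PEL_2)\,E\,E^{(k)}\,(L_2EP)=\lambda P,\qquad
\lambda=\sum_{q_1,q_2,q_3,q_4}\Big(\pi_{q_1}L_{q_1q_2}(\fr^k)_{q_2q_3}(\fr^{-k}L)_{q_3q_4}\Big)^2>0 .
\]
Lemma \ref{le:alg}a gives $\tilde\lambda=\lambda$, so $P$ is accessible.

Consequently, the following matrices are accessible:
\begin{gather*}
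PE_{12}P=[\pi_{z_1}]P,\qquad PE_{12}[W_{z_1z_2}]P=[\pi_{z_1}W_{z_1z_1}]P,\\
PE_{12}E_{13}E_{23}^{(1)}P=\Big[\pi_{z_1}^2\sum_l\rho_{z_1l}^2\Big]P .
\end{gather*}
The three functions of $z_1$ on the right determine $\varsigma_{z_1}$. By interpolation, $[\varsigma_{z_1}=\varsigma]P$ is accessible for each signature $\varsigma$ of either parameter. Its value under $\langle\cdot\rangle$ is the first coordinate of $\varsigma$ times the number of groups with signature $\varsigma$. So the two lists of signatures agree up to order, and $Q=\tilde Q$.

If the signatures are distinct, relabel $\tilde\theta$ so that $\tilde\varsigma_q=\varsigma_q$ for all $q$. Then $\tilde\fpi=\fpi$, and $A_q=[z_1=q]P$ is accessible. The identities
\[
\langle A_qRA_l\rangle=\pi_q\rho_{ql},\qquad
\big\langle A_q\,[W_{z_1z_2}]\,U_{(12)}A_l\big\rangle=\pi_q\pi_lW_{ql}
\]
give $\tilde\fr=\fr$ and $\tilde\mu=\mu$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

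All transition matrices below are doubly stochastic, and $\fpi$ is uniform. Thus $\Gamma=\fS_Q$.

\begin{proof}[{\sl Proof of part a}]
Let $M$ be the symmetric stochastic matrix whose off-diagonal entries are $1/(2Q)$ in the last row and column and $1/(4Q)$ elsewhere. Its diagonal entries exceed $1/2$, so it is invertible. They equal $3/4$, except for $M_{QQ}=1/2+1/(2Q)<3/4$. Let $c$ be a $Q$-cycle and put $\fr=Mc$.

The equation $g\fr=\fr h$ reads $gM=Mchc^{-1}$. Comparing the entries above $1/2$ shows that it forces $h=c^{-1}gc$ and $g(Q)=Q$, and these two conditions are also sufficient. With $g=h$ they force $g$ to be the identity, so the parameter is asymmetric. Further, $G_T$ is isomorphic to the group of permutations that fix $c^{j}(Q)$ for $0\leq j\leq T-2$. Hence $|G_T|=(Q-T+1)!$ for $T\leq Q$. For $T=Q$, the count (\ref{eq:count}) shows that local label swapping yields $2\cdot Q!$ stable parameters. They are equivalent for all $n$ and all $T\leq Q$, and only $Q!$ of them are global swaps.
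\end{proof}

Part b encodes a system of linear equations over $\F$ in a transition matrix. The encoding follows \citet{CFI}, and the use of systems of full column rank to remove all symmetries follows \citet{GS} and \citet{DK}. We give a self-contained argument. The number of nonzero entries of a vector $y$ is denoted by $|y|$.

\begin{proof}[{\sl Proof of part b}]
{\sl Step 1: A system of equations.} Let $k=\lfloor Q/642\rfloor$ be large, and put $m=20k$, $\delta=5\cdot10^{-6}$ and $N=\lfloor\delta k/8\rfloor$. Draw $m$ independent rows in $\F^k$, each a sum of five independent uniform unit vectors.

If the sum of $s$ given rows has weight at most $s$, then their $5s$ unit vectors take at most $3s$ values, so at least $2s$ of them repeat an earlier one. The probability that this happens for some set of $s$ rows with $1\leq s\leq8N$ is at most
\[
\sum_{s=1}^{8N}\Big(\frac{20ek}{s}\Big)^s\,2^{5s}\Big(\frac{5s}{k}\Big)^{2s}\leq\sum_{s\geq1}(16000\,e\,\delta)^s\leq\frac13 .
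\]

Let $d_i$ be the codimension of the span of the first $i$ rows. The unit vectors have at least $d_i$ different images in the quotient space. So, given the first $i$ rows and four summands of the next one, at least $d_i-1$ choices of the fifth summand enlarge the span. Thus $\E(d_{i+1}-1)\leq(1-1/k)\,\E(d_i-1)$, and $\E d_m\leq1+ke^{-20}$. By Markov's inequality, for large $k$ we have $d_m\leq N$ with probability at least $1/2$.

Fix an outcome with $d_m\leq N$ in which every sum of $s$ rows, $1\leq s\leq8N$, has weight above $s$. Delete $d_m$ columns to obtain a matrix $A$ with linearly independent columns. For row vectors $y\in\F^m$ we then have
\begin{equation}\label{eq:barrier}
|y|\leq8N\ \text{ and }\ |yA|\leq N\quad\Longrightarrow\quad|y|<2N .
\end{equation}
By (\ref{eq:barrier}), the set $\mathcal Y=\{y:yA=0,\ |y|<2N\}$ is a subspace. The left kernel of $A$ has dimension at least $19k$, so it contains a vector of weight at least $19k$ and is larger than $\mathcal Y$. Choose $b\in\F^m$ orthogonal to $\mathcal Y$ but not to the left kernel. Then $Ax=b$ has no solution.

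Let $S_r$ be the support of row $r$ of $A$, so $|S_r|\leq5$. Choose $\beta_{rj}\in\F$, $j\in S_r$, with $\sum_j\beta_{rj}=b_r$. This is possible because $S_r=\emptyset$ implies $e_r'\in\mathcal Y$ and hence $b_r=0$.

\medskip
{\sl Step 2: Two transition matrices.} We divide the states into cells. Column $j$ has the cell $\{(j,\xi):\xi\in\F\}$. Row $r$ has two cells, one for each sign, namely $\{(r,\pm,x):x\in\F^{S_r},\ \sum_jx_j=0\}$. This uses at most $642k$ states. Each remaining state forms a cell of its own.

Let $B_\beta$ be the symmetric matrix with entry $\pm(-1)^{x_j+\xi+\beta_{rj}}$ between $(r,\pm,x)$ and $(j,\xi)$ for $j\in S_r$, and with zeros elsewhere. Its row sums vanish. Let $K$ be a positive symmetric stochastic matrix whose entries depend only on the two cells, and whose diagonal entries differ from cell to cell. Small generic values between different cells give such a matrix. For small $\varepsilon>0$ put
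\[
\fr_\beta=\tfrac23I+\tfrac13K+\varepsilon B_\beta ,
\]
and define $\fr_0$ in the same way with all $\beta_{rj}=0$. Both matrices are positive, stochastic and strictly diagonally dominant, hence of full rank.

Suppose that $\sigma^{-1}\fr_\beta\,\sigma=\fr_0$. Then $\sigma$ preserves each cell. It maps $(j,\xi)$ to $(j,\xi+a_j)$ for some vector $a$, and so it must add $a_j+\beta_{rj}$ to the coordinate $x_j$ in the cells of row $r$. Summing over $j\in S_r$ gives $Aa=b$, which is impossible. With $\beta=0$ the same computation gives $Aa=0$, so $a=0$ and $\sigma$ is the identity. Thus $\fr_0$ is asymmetric, and $\fr_\beta$ is not a global swap of it.

\medskip
{\sl Step 3: Equivalence for $n\leq N/5$.} By inclusion and exclusion, the distribution of an affiliation model is determined by the probabilities that prescribed equalities $Z_i^t=Z_j^t$ all hold. Fix such a set of equalities. Form a multigraph by joining $(i,t)$ to $(i,t+1)$ for all $i$ and $t<T$, and then merging the vertices required to be equal. It has $T$ layers with at most $n$ vertices each. The probability in question is
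\[
Q^{-n}\sum_z\ \prod_{\text{edges }uv}\fr_\beta(z_u,z_v),
\]
where $z$ assigns a state to each vertex.

Expand the product, so that each edge has type $I$, $K$ or $B$, and fix the cell of each vertex. We show that each resulting partial sum is the same for $\beta$ as for $0$. We may assume that the $I$-edges stay within cells and that each $B$-edge joins a cell of a row $r$ to the cell of a column $j\in S_r$, since otherwise both sums vanish. Call the connected components of the $I$-edges {\sl clusters}. The state is constant on each cluster. Summing over it gives zero, for both $\beta$ and $0$, unless
\begin{itemize}
\item each column cluster meets an even number of $B$-edges, and
\item for each cluster of a row $r$, the numbers of its $B$-edges to the columns $j\in S_r$ all have the same parity.
\end{itemize}
Assume these conditions, and call a row cluster {\sl odd} if $S_r\neq\emptyset$ and that parity is odd. Let $y\in\F^m$ be the sum of $e_r'$ over the odd clusters. The two partial sums differ by the factor $(-1)^{yb}$, so it remains to show that $y\in\mathcal Y$.

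Call a row cluster {\sl finished} at time $t$ if it lies in the layers $1,\ldots,t$. Let $y_t$ be the sum of $e_r'$ over the finished odd clusters. Then $y_0=0$, $y_T=y$ and $|y_{t+1}-y_t|\leq n$. The entry $(y_tA)_j$ is the parity of the number of $B$-edges between finished row clusters and clusters of column $j$. In particular $yA=0$.

If $(y_tA)_j=1$, then some cluster $C$ of column $j$ is joined both to a finished row cluster and to an unfinished row cluster $C^*$. The connected set $C\cup C^*$ has a vertex in a layer at most $t+1$ and a vertex in a layer at least $t+1$, so it meets layer $t+1$. Each vertex of that layer accounts for at most five columns $j$. Hence $|y_tA|\leq5n\leq N$ for all $t$. Induction on $t$ with (\ref{eq:barrier}) gives $|y_t|<2N$ for all $t$, and so $y\in\mathcal Y$.

Thus $\fr_0$ and $\fr_\beta$ give equivalent parameters for $n\leq N/5$ and every $T$. Since $N$ grows linearly in $Q$, this proves part b.
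\end{proof}

\end{document}
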